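# Forgetting on Schedule: Recurrent Memory within a Constant Factor of Offline Compression under Every Fading Measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recurrent model must summarize its past without rereading it. HiPPO cast this as online function approximation in weighted squared error, and solved it for polynomials under several particular measures. We determine what recurrence costs when the approximations are unrestricted and memory is counted in bits. Call a family of measures *fading* if the weight of a past sample never increases. Take any fading family and any bounded random sequence, and suppose that at each time some offline $N$-bit code reconstructs the history with mean squared error $1$. We prove that a recurrent memory of expected size $O(N\delta^{-1}\log^2(1/\delta))$ bits then achieves error $1+\delta$ at each time. The constant is absolute: it does not depend on the length, the dimension, the source or the measure. Fading is necessary for the general form of this comparison, up to a bounded change of the weights. We also give a memory of fixed size for arbitrary bounded signal classes, with a guarantee on the capped, time-averaged error of every signal. For it, the overhead $1/\delta$ is optimal up to logarithms. Our memories use a random seed, know the time, the measures and the source or class, and need not be computationally efficient.

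## 1 Introduction

Sequence models handle the past in two ways. Some keep all of it and compress it anew whenever needed. Recurrent models carry a small state and revise it as samples arrive. A basic question is how much is lost by working in the second way.

Gu et al. [13] gave this question a precise form. A time-varying measure says how much each past sample matters, and the state should determine a good approximation of the history under the current measure. Their HiPPO operators track polynomial projections for a growing window, for exponential decay and, approximately, for the sliding window of the Legendre Memory Unit [23]. But polynomials suit only some data, and the benchmark one would like to meet is the best compressor of any kind. A general theory should

- (i) compete with every offline code, for any kind of data;
- (ii) say which measures allow this;
- (iii) have no dependence on the sequence length or the sampling rate.

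The natural approaches miss at least one of these goals. Decoding and recompressing at every step lets errors compound. Causal source codes avoid this, but they only append bits, so their storage keeps growing. Old bits cannot simply be erased, because newer bits were coded relative to them. Streaming summaries do erase, but they pay for each of logarithmically many scales. For statistics of the history, the gap between describing and maintaining can even be exponential [10].

We show that for the history itself the gap is a constant factor. The main idea is to decide when each bit will be erased before writing it, and to code it relative to exactly those earlier bits that will last at least as long. Nothing is ever requantized. If the erasure times are rounded suitably, most of the stored bits fall into a bounded number of chains, however many timescales the measure has. Along one chain, the same information is never learned twice.

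This gives three results.

- (i) For every bounded source and every fading measure, one recurrent memory is within a constant factor of Shannon's rate–distortion bound at all times (Theorem 1). For bounded signal classes there is a fixed-size version, with capped error averaged over either time or signals (Theorem 2). Its overhead is optimal up to logarithms (Proposition 3).
- (ii) The measures that admit the comparison of Theorem 1 are exactly the fading ones, up to a bounded factor in the weights (Proposition 4).
- (iii) None of the upper bounds depends on the length, the number of channels or the timescales of the measure.

Related work is discussed in Appendix A, and all proofs are in Appendices B–E.

## 2 The Framework: Memories with Scheduled Erasure

Section 2.1 states the problem, Section 2.2 outlines the construction, and Section 2.3 gives the main theorem. Logarithms are natural, and $c,C$ denote positive absolute constants that may change from line to line.

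### 2.1 Problem Setup

**Measures.** The input is a sequence $f=(f_1,\dots,f_T)$ with $f_s\in\mathbb R^d$. Weights $w_t(s)\ge0$ define the seminorms
$$\|f\|_t^2=\sum_{s\le t}w_t(s)\,|f_s|^2 .$$
The weights are **fading** if $w_{t+1}(s)\le w_t(s)$ for all $s\le t<T$. They need not be normalized. To ask for accuracy $\eta_t$ under a measure $\mu^{(t)}$, take $w_t=\mu^{(t)}/\eta_t^2$ and ask for error $1$.

The three main families of [13] are fading:
$$\textbf{LegT: }\tfrac1\theta\mathbf 1[t-s<\theta],\qquad \textbf{LagT: }e^{-(t-s)/\theta},\qquad \textbf{LegS: }\tfrac1t .$$
So are power laws, sums of windows of different lengths, and families in which every sample has its own expiry date.

**Memories.**

**Definition 1.** A *recurrent memory* consists of a random seed $U$ independent of the input, a fixed initial state $c_0$, and measurable maps
$$c_t=\Phi_t(c_{t-1},f_t,U),\qquad g^{(t)}=\Psi_t(c_t,U).$$
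The state $c_t$ takes finitely many values, and $g^{(t)}$ is the reconstruction of $f_1,\dots,f_t$. The memory *has $M$ bits* if every $c_t$ takes at most $2^M$ values. For a random input, its *expected size* at time $t$ is $H(c_t\mid U)$.

Assigning the shortest strings to the likeliest states stores $c_t$ in at most $H(c_t\mid U)/\log2$ bits on average. As usual in source coding, only the state is charged. The maps may depend on the weights and on the source or signal class.

**Offline codes.** An offline code for time $t$ sees the whole history and outputs a reconstruction $G_t$. We allow $G_t$ to be any random sequence jointly distributed with $f$, and write
$$R_t=I(f;G_t),\qquad D_t=\mathbb E\|f-G_t\|_t^2 ,$$
both assumed finite. An $N$-bit code has $R_t\le N$. The codes for different times need not be related in any way.

### 2.2 General Construction

**Atoms.** We cut the weight of each coordinate of each sample into small pieces, called atoms. Each atom counts in full until its expiry time and not at all afterwards. This decomposition is where fading is used.

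**Questions.** When an atom arrives, the memory may ask whether its coordinate lies beyond a random threshold. The probability of asking is tuned so that the entropy of the answer is at most the weighted variance of the coordinate. There is no additive cost per sample, which matters because $N$ may be far smaller than $T$.

**Erasure.** Each answer is kept until its expiry time, rounded up to a dyadic grid whose spacing is comparable to its lifetime. Each question is chosen using all earlier answers that will be kept at least as long. The rounding lets atoms of similar lifetimes share information, and it lengthens storage by only a constant factor. Finally, a random choice of the clock turns guarantees on average over time into guarantees at every time.

### 2.3 A Coding Theorem for Fading Measures

**Theorem 1.** *Let the weights be fading, let $f$ be a bounded random sequence, and let $G_1,\dots,G_T$ be any offline codes. For every $\delta\in(0,\frac12]$ and $\lambda>0$ there is a recurrent memory such that, for every $t$,*
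$$\mathbb E\|f-g^{(t)}\|_t^2\le(1+\delta)D_t+\frac{C\log^2(1/\delta)}{\lambda}R_t,\qquad H(c_t\mid U)\le C(R_t+\lambda D_t).$$
*In particular, if $R_t\le N$ and $D_t\le1$ for all $t$, then expected size $CN\delta^{-1}\log^2(1/\delta)$ suffices for mean squared error $1+\delta$ at all times.*

The output of a memory is itself an offline code, with $I(f;g^{(t)})\le H(c_t\mid U)$. So every memory satisfies the first inequality below, and by Theorem 1 a single memory satisfies the second for all $t$ at once:
$$\min_{G_t}\,(R_t+\lambda D_t)\;\le\;H(c_t\mid U)+\lambda\,\mathbb E\|f-g^{(t)}\|_t^2\;\le\;C\min_{G_t}\,(R_t+\lambda D_t).$$
Thus the rate–distortion function determines the best tradeoff between size and error for recurrent memories, up to an absolute constant. No stationarity, Gaussianity or Markov structure is assumed.

Since $d$ is arbitrary, the theorem also covers tokens. Embed them as one-hot vectors and round the reconstruction to the nearest one. Suppose that offline $N$-bit codes have expected weighted error rate at most $\eta$ at each time. Then a memory of expected size $O(N)$ has error rate at most $5\eta$ at each time, for any vocabulary.

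## 3 Fixed-Size Memories and the Price of Recurrence

Recurrent networks have a state of fixed size, and approximation theory describes signals by classes rather than distributions. The construction adapts to both.

**Theorem 2.** *Let the weights be fading, let $\mathcal K$ be a bounded set of sequences, and let $N\ge1$. Suppose that for each $t$ there is a codebook of at most $2^N$ sequences such that every $f\in\mathcal K$ is within $\|\cdot\|_t$-distance $1$ of a codeword. Let $\delta\in(0,\frac12]$ and $\tau\ge2$, and put*
$$\mathrm{loss}_t=\min\{\|f-g^{(t)}\|_t^2,\ \tau\},\qquad M=CN\delta^{-1}\log^4(\tau/\delta).$$

*(a) For every probability distribution $\pi$ on times, some $M$-bit memory has $\sum_t\pi_t\,\mathbb E\,\mathrm{loss}_t\le1+\delta$ for every $f\in\mathcal K$.*

*(b) For every probability distribution on $\mathcal K$, some $M$-bit memory has $\mathbb E\,\mathrm{loss}_t\le1+\delta$ for every $t$.*

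The codebooks may come from quantized polynomials, free-knot splines, sparse expansions or a neural decoder. If $\|f\|_t^2\le\tau/4$ on $\mathcal K$ for all $t$, projecting the output onto this ball removes the cap.

**Optimal overhead.** The factor $1/\delta$ cannot be improved beyond logarithms, even by memories that rewrite their whole state at every step.

**Proposition 3.** *Let $0<\delta\le c$ and let $N\ge C\log^2(1/\delta)$ be an integer. There are a length $T$, constant weights and a class $\mathcal K\subseteq\{\pm1\}^T$ that satisfy the hypothesis of Theorem 2 and have the following property. Every $M$-bit memory with $\mathbb E\min\{\|f-g^{(T)}\|_T^2,2\}\le1+\delta$ for all $f\in\mathcal K$ has*
$$M\ge \frac{cN}{\delta\log(1/\delta)}.$$

**Necessity of fading.** For arbitrary weights, let $\kappa\in[1,\infty]$ be the least number with $w_{t'}(s)\le\kappa\,w_t(s)$ for all $s\le t\le t'$. Call $K$ *achievable* if, for every bounded source and all offline codes, some memory has
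$$H(c_t\mid U)+\mathbb E\|f-g^{(t)}\|_t^2\le K(R_t+D_t)\quad\text{for all }t.$$

**Proposition 4.** *The value $K=C\kappa$ is achievable, and every achievable $K\ge1$ satisfies $K\ge\sqrt{\kappa/8}$.*

For example, the translated Chebyshev measure of [13] blows up at the old end of its window. No constant is achievable for it uniformly in the sampling rate.

## 4 Conclusion

Under a fading measure and squared error, a bounded source that can be compressed in hindsight can be remembered recurrently, at a constant-factor cost in expected size and error. The constant does not see the length of the sequence or the timescales of the measure. Two questions remain open. Theorem 2 is worst-case over signals or over times, and we do not know whether both are possible at once with no dependence on $T$. Also, our updates evaluate conditional distributions, and it would be useful to know for which sources they can be made efficient.

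## References

[1] E. U. Atay, V. Chandrasekaran, V. Kostina. Rate-cost tradeoffs in nonlinear control. arXiv:2604.20369, 2026.

[2] H. Babaei, M. White, S. Alemohammad, R. G. Baraniuk. SaFARi: State-space models for frame-agnostic representation. arXiv:2505.08977, 2025.

[3] J. L. Bentley, J. B. Saxe. Decomposable searching problems I. *J. Algorithms*, 1980.

[4] B. Bojarski. Remarks on Sobolev imbedding inequalities. *Lecture Notes in Math.* 1351, 1988.

[5] V. Braverman, R. Ostrovsky. Smooth histograms for sliding windows. *FOCS*, 2007.

[6] E. Cohen, M. Strauss. Maintaining time-decaying stream aggregates. *PODS*, 2003.

[7] R. Cont, M. Heidari. Deterministic causal quantization with bounded error: Adaptive reconstruction and entropy bounds. arXiv:2610.35933, 2026.

[8] M. Datar, A. Gionis, P. Indyk, R. Motwani. Maintaining stream statistics over sliding windows. *SIAM J. Comput.*, 2002.

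[9] T. E. Duncan. On the calculation of mutual information. *SIAM J. Appl. Math.*, 1970.

[10] P. Feng, C. Meng. Recursive memory for prediction and generation. arXiv:2611.13760, 2026.

[11] M. A. Forbes, Z. Kelley. Pseudorandom generators for read-once branching programs, in any order. *FOCS*, 2018.

[12] J. Goffinet, C. Hanks, D. E. Carlson. HiPPO Zoo: Explicit memory mechanisms for interpretable state space models. arXiv:2602.21340, 2026.

[13] A. Gu, T. Dao, S. Ermon, A. Rudra, C. Ré. HiPPO: Recurrent memory with optimal polynomial projections. *NeurIPS*, 2020.

[14] A. Gu, I. Johnson, A. Timalsina, A. Rudra, C. Ré. How to train your HiPPO. arXiv:2206.12037, 2022.

[15] D. Guo, S. Shamai, S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*, 2005.

[16] E. Haramaty, C. H. Lee, E. Viola. Bounded independence plus noise fools products. *SIAM J. Comput.*, 2018.

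[17] H. J. Jeon, B. Van Roy. An information-theoretic framework for deep learning. *NeurIPS*, 2022.

[18] C. H. Lee. Fourier bounds and pseudorandom generators for product tests. *CCC*, 2019.

[19] D. L. Neuhoff, R. K. Gilbert. Causal source codes. *IEEE Trans. Inf. Theory*, 1982.

[20] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[21] E. Ordentlich, M. J. Weinberger. A distribution dependent refinement of Pinsker's inequality. *IEEE Trans. Inf. Theory*, 2005.

[22] A. Ribeiro, G. B. Giannakis, S. I. Roumeliotis. SOI-KF: Distributed Kalman filtering with low-cost communications using the sign of innovations. *IEEE Trans. Signal Process.*, 2006.

[23] A. Voelker, I. Kajić, C. Eliasmith. Legendre Memory Units. *NeurIPS*, 2019.

[24] R. Zamir, Y. Kochman, U. Erez. Achieving the Gaussian rate-distortion function by prediction. *IEEE Trans. Inf. Theory*, 2008.

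## A Related Work

### A.1 Source Coding

Causal coding goes back to Neuhoff and Gilbert [19]. The usual bounds on its penalty are additive per sample: half a bit of information rate for stationary Gaussian sources [24], one bit under a uniform error criterion [7], and a logarithmic gap to the causal rate–distortion function in general [1]. Such bounds say little when $N\ll T$. They also count all bits ever sent, whereas a memory is charged for the bits it currently holds and therefore has to erase.

Bounding cumulative prediction error by mutual information is an established idea. It underlies Duncan's theorem [9, 15], and Jeon and Van Roy [17] combine it with rate–distortion functions. Lemma 6 obtains a similar inequality from a single binary question. One-bit questions about innovations are also classical [22].

### A.2 Streaming Algorithms

Dyadic bucketing [3], exponential and smooth histograms [8, 5], and the decomposition of a decay function into windows [6] all inform our schedule. These methods incur logarithmic factors in the length or the range of the stream. The chain decomposition in Lemma 7 is what avoids them here.

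### A.3 Directly Related Methods

**Projection memories.** Later work extends HiPPO to other bases and frames [14, 2] and to adaptive or multiscale weightings [12]. These memories track coefficients in a prescribed linear representation. Our benchmark is an arbitrary nonlinear code.

**Finite-state memories.** Feng and Meng [10] study finite-state machines that, like ours, know the time and the source. They show that a sliding-window count describable with about $\log_2 n$ bits can take order $n$ bits to maintain. Theorem 1 rules out such a gap for reconstruction of the history under fading weights.

## B Technical Preliminaries

### B.1 Information Inequalities

Let $h$ be the binary entropy and $\mathrm{kl}$ the binary relative entropy. We use $h(q)\le q\log(e/q)$. For $0<q\le\frac12$ and $p\in[0,1]$, the refined Pinsker inequality [21] states that
$$\mathrm{kl}(p\|q)\ge\frac{\log((1-q)/q)}{1-2q}(p-q)^2,$$
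with coefficient $2$ at $q=\frac12$. The coefficient is at least $\log(1/q)$, because $\log(1-q)+2q\log(1/q)$ is concave and vanishes at $0$ and $\frac12$. Hence
$$\mathrm{kl}(p\|q)\ge\tfrac13(p-q)^2\log(e/q).\tag{1}$$
We also use that any median $m$ of $X$ satisfies $\mathbb E(X-m)^2\le2\operatorname{Var}X$.

### B.2 Intervals

The following facts are standard. The second is Bojarski's lemma [4].

**Lemma 5.** *Let $\pi$ be a positive probability vector on $\{1,\dots,T\}$.*

*(i) For a set $B$, let $B^*$ be the union of all intervals $J$ with $\pi(B\cap J)>\pi(J)/4$. Then $B\subseteq B^*$ and $\pi(B^*)\le8\pi(B)$.*

*(ii) Let $J_a$ be intervals, let $W_a\subseteq J_a$ satisfy $\pi(J_a)\le8\pi(W_a)$, and let $z_a\ge0$. For $k>1$,*
$$\Big\|\sum_a z_a\mathbf 1_{J_a}\Big\|_{L^k(\pi)}\le16k\,\Big\|\sum_a z_a\mathbf 1_{W_a}\Big\|_{L^k(\pi)}.$$

*Proof.* A finite family of intervals has a subfamily with the same union that covers each point at most twice. This gives (i).

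For $\varphi\ge0$, let $\varphi^*(t)$ be the largest $\pi$-average of $\varphi$ over an interval containing $t$. The same covering gives $y\,\pi(\varphi^*>y)\le2\int_{\{\varphi^*>y\}}\varphi\,d\pi$. Integrating in $y$ and applying Hölder's inequality gives $\|\varphi^*\|_{k'}\le2k\|\varphi\|_{k'}$, where $k'=k/(k-1)$. Moreover $\int_{J_a}\varphi\,d\pi\le8\int_{W_a}\varphi^*d\pi$. Multiply by $z_a$, sum, apply Hölder's inequality, and take the supremum over $\|\varphi\|_{k'}\le1$. ∎

### B.3 Hypercontractivity

Write $\chi_S(x)=\prod_{i\in S}x_i$. The hypercontractive inequality [20, Chapter 9] states that $\sum_S\zeta^{|S|}\hat\varphi(S)^2\le\|\varphi\|_{1+\zeta}^2$ for $\varphi:\{\pm1\}^n\to\mathbb R$ and $0<\zeta\le1$. For the indicator of a set of density $\alpha$, this gives
$$\Big(\sum_{|S|=k}\hat\varphi(S)^2\Big)^{1/2}\le\zeta^{-k/2}\alpha^{1/(1+\zeta)}.\tag{2}$$

## C General Construction

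After an affine change of the signal and a rescaling of the weights, all coordinates of $f$ lie in $[0,1]$. For $\varepsilon\in(0,\frac12]$ put
$$L_\varepsilon=24\log(64/\varepsilon),\qquad r_\varepsilon=\lceil\log_2(2/\varepsilon)\rceil,\qquad K_\varepsilon=2r_\varepsilon L_\varepsilon=O(\log^2(1/\varepsilon)).$$

### C.1 One Question

Let $X\in[0,1]$ be random with smallest median $m$, and let $v\in(0,1]$. Define the event $E_x=\{X>x\}$ for $x\ge m$, and $E_x=\{X<x\}$ for $x<m$. Set
$$q(x)=\mathbb P(E_x)\le\tfrac12,\qquad p(x)=\frac{v\,|x-m|}{\log(e/q(x))},$$
with $p(x)=0$ if $q(x)=0$. Draw an independent seed $V=(\xi,u)$ uniformly from $[0,1]^2$. The *question of weight $v$* has the answer
$$Y=\mathbf 1[u<p(\xi)]\cdot\mathbf 1_{E_\xi}.$$

**Lemma 6.** *We have $H(Y\mid V)\le v\operatorname{Var}X$. Moreover, for every $G$ such that $(X,G)$ is independent of $V$,*
$$v\operatorname{Var}\big(\mathbb E[X\mid G]\big)\le\varepsilon\,v\operatorname{Var}X+L_\varepsilon\,I(G;Y\mid V).$$

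*Proof.* First,
$$H(Y\mid V)=\int p\,h(q)\,dx\le v\int|x-m|\,q\,dx=\frac v2\,\mathbb E(X-m)^2\le v\operatorname{Var}X.$$
Next, let $q_G(x)=\mathbb P(E_x\mid G)$ and $Q=\int|x-m|(q_G-q)^2dx$. By (1),
$$I(G;Y\mid V)=\int p\ \mathbb E\,\mathrm{kl}(q_G\|q)\,dx\ge\frac v3\,\mathbb EQ.$$
Put
$$\Delta=|\mathbb E[X\mid G]-\mathbb EX|,\qquad S=\mathbb E[(X-m)^2\mid G]+\mathbb E(X-m)^2=2\int|x-m|(q_G+q)\,dx.$$
Then $\Delta\le\int|q_G-q|\,dx$. Suppose $\Delta>0$. The region $|x-m|\le\Delta/8$ contributes at most $\Delta/4$ to this integral, and so does the region $|x-m|\ge2S/\Delta$. Cauchy–Schwarz on the remaining region gives
$$\Delta^2/4\le2Q\log(16S/\Delta^2).$$
So either $\Delta^2\le\varepsilon S/4$ or $\Delta^2\le8Q\log(64/\varepsilon)$. Add the two bounds, take expectations, and use $\mathbb ES\le4\operatorname{Var}X$. ∎

### C.2 Atoms and the Erasure Schedule

**Atoms.** Set $w_{T+1}=0$. For each coordinate of each sample $s$ and each $t\ge s$, split $w_t(s)-w_{t+1}(s)\ge0$ into finitely many pieces in $(0,1]$. Each piece is an atom $a$. It has a weight $v_a$, a birth time $s_a=s$, an expiry time $t_a=t$, and a value $X_a$ equal to that coordinate of $f_s$.

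The atom is *alive* at the times in $[s_a,t_a]$. The atoms of one coordinate of $f_s$ that are alive at $t$ have total weight $w_t(s)$. Atoms are processed in order of birth, with ties broken in a fixed way.

**Schedule.** Fix a positive probability vector $\pi$, and use the clock $\sigma_t=\pi_1+\dots+\pi_t$ with $\sigma_0=0$. Let $\ell_a=\sigma_{t_a}-\sigma_{s_a-1}$ be the lifetime of $a$, and let $\beta_a$ be the integer power of two in $[\ell_a,2\ell_a)$. The *erasure time* of $a$ is
$$\gamma_a=\big(\lfloor\sigma_{s_a-1}/\beta_a\rfloor+2\big)\beta_a .$$
We make three definitions.

- The atoms *stored* at time $t$ are $\mathcal S_t=\{a:s_a\le t,\ \sigma_t\le\gamma_a\}$.
- We write $b\prec a$ if $b$ is processed before $a$ and $\gamma_b\ge\gamma_a$. This is a strict partial order.
- An atom alive at $t$ is *$\varepsilon$-mature* at $t$ if its age $\sigma_t-\sigma_{s_a-1}$ exceeds $\varepsilon\ell_a$, and *$\varepsilon$-young* otherwise.

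**Lemma 7.**

*(i) Every atom alive at $t$ is in $\mathcal S_t$. If $a\in\mathcal S_t$ and $b\prec a$, then $b\in\mathcal S_t$.*

*(ii) The times at which $a$ is stored form an interval of $\pi$-mass at most $4\ell_a$. The times at which it is $\varepsilon$-young have mass at most $\varepsilon\ell_a$.*

*(iii) The atoms that are $\varepsilon$-mature at $t$ can be partitioned into at most $2r_\varepsilon$ chains of $\prec$.*

*Proof.* Parts (i) and (ii) follow from the definitions and from $\beta_a<\gamma_a-\sigma_{s_a-1}\le2\beta_a$.

For (iii), the age of a mature atom lies in $(\varepsilon\beta_a/2,\ \beta_a]$. Hence
$$\gamma_a=(\lfloor\sigma_t/\beta_a\rfloor+i_a)\beta_a\quad\text{with } i_a\in\{1,2\}.$$
Color $a$ by $i_a$ and by $\log_2\beta_a$ modulo $r_\varepsilon$. Let $a$ and $b$ have the same color. If $\beta_a=\beta_b$, then $\gamma_a=\gamma_b$, so the two are comparable.

If $\beta_b>\beta_a$, then $\beta_b\ge2\beta_a/\varepsilon$. So $b$ is strictly older than $a$, and was processed earlier. Also, $(\lfloor\sigma_t/\beta\rfloor+1)\beta$ is the least multiple of $\beta$ above $\sigma_t$, which is nondecreasing as $\beta$ runs over powers of two. Since $i_a=i_b$, we get $\gamma_b\ge\gamma_a$. Thus $b\prec a$. ∎

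### C.3 Update and Reconstruction

Give the atoms independent seeds $U_a$, and let $U=(U_a)_a$. We define the answers $Y_a$ in processing order. The *context* of $a$ is
$$Z_a=(U_b,Y_b)_{b\prec a}.$$
Let $\tilde X_a$ be $X_a$ clipped to an interval determined by $Z_a$. For Theorem 1 we simply take $\tilde X_a=X_a$. Let $Y_a$ answer the question of weight $v_a$ about $\tilde X_a$, built from the conditional law of $\tilde X_a$ given $Z_a$, with seed $U_a$. By transitivity of $\prec$, the context $Z_a$ is a function of $f$ and $(U_b)_{b\prec a}$. In particular, $U_a$ is independent of $(f,Z_a)$.

**Update.** The state is $c_t=(Y_a)_{a\in\mathcal S_t}$. An atom in $\mathcal S_t$ is either in $\mathcal S_{t-1}$ or born at $t$. By Lemma 7(i), the contexts of the new atoms are available. So $c_t$ is a function of $(c_{t-1},f_t,U)$.

**Reconstruction.** Let $\hat X_a=\mathbb E[\tilde X_a\mid Z_a]$. Reconstruct each coordinate by the $v_a$-weighted average of $\hat X_a$ over its living atoms, or by $0$ if it has none. Define
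$$\mathrm{err}_a=v_a(X_a-\hat X_a)^2,\qquad e_a=v_a\,\mathbb E\operatorname{Var}(\tilde X_a\mid Z_a).$$
Convexity gives the first bound below. The chain rule and Lemma 6 give the second.
$$\|f-g^{(t)}\|_t^2\le\sum_{a\text{ alive at }t}\mathrm{err}_a,\qquad H(c_t\mid U)\le\sum_{a\in\mathcal S_t}H(Y_a\mid Z_a,U_a)\le\sum_{a\in\mathcal S_t}e_a.\tag{3}$$

### C.4 Comparison with an Offline Code

Fix $t$ and write $G=G_t$, with $(f,G)$ independent of $U$. For $a$ alive at $t$, let $G_a$ be the coordinate of $G$ that corresponds to $X_a$, and put
$$d_a=v_a\,\mathbb E(X_a-G_a)^2,\qquad I_a=I(G;Y_a\mid Z_a,U_a).$$
The $d_a$ sum to $D_t$. Lemma 6, applied conditionally on $Z_a$, gives
$$v_a\,\mathbb E\big(\mathbb E[\tilde X_a\mid G,Z_a]-\hat X_a\big)^2\le\varepsilon e_a+L_\varepsilon I_a.\tag{4}$$
Clipping does not increase variance, so $v_a\mathbb E\operatorname{Var}(\tilde X_a\mid G,Z_a)\le d_a$. Adding this to (4) gives
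$$(1-\varepsilon)e_a\le d_a+L_\varepsilon I_a.\tag{5}$$

**Lemma 8.** *Along any chain, $\sum_aI_a\le R_t$. Consequently,*
$$\sum_{a\ \varepsilon\text{-mature at }t}L_\varepsilon I_a\le K_\varepsilon R_t,\qquad(1-\varepsilon)\sum_{a\ \varepsilon\text{-mature at }t}e_a\le D_t+K_\varepsilon R_t.\tag{6}$$

*Proof.* Let $Z_a^+=(Z_a,U_a,Y_a)$. Since $U_a$ is independent of $(G,Z_a)$, we have $I_a=I(G;Z_a^+)-I(G;Z_a)$. If $a\prec a'$, then $Z_a^+$ is part of $Z_{a'}$. So the sum along a chain telescopes, and is at most $I(G;f,U)=R_t$. Now use Lemma 7(iii) and (5). ∎

## D Proofs of the Coding Theorems

### D.1 Proof of Theorem 1

Replacing $w$ by $\lambda w$, we may assume $\lambda=1$. There is no clipping, so $\mathbb E\,\mathrm{err}_a=e_a$. For every clock, (6) controls the mature atoms at every time. We collect the remaining costs in
$$F_t=\sum_{a\in\mathcal S_t}e_a+\frac1\varepsilon\sum_{a\ \varepsilon\text{-young at }t}e_a .$$

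**Average over time.** By Lemma 7(ii), $\sum_t\pi_tF_t\le5\sum_a\ell_ae_a$. Each atom is $\frac12$-mature on a set of times of mass at least $\ell_a/2$. So (6) with parameter $\frac12$ gives
$$\sum_t\pi_tF_t\le10\sum_t\pi_t\sum_{a\ \frac12\text{-mature at }t}e_a\le C_0\sum_t\pi_t(D_t+R_t),\qquad C_0=20K_{1/2}.\tag{7}$$

**Every time.** The vector $F=(F_t)_t$ depends on the clock only through the order $\prec$, the sets $\mathcal S_t$ and the sets of young atoms. It therefore ranges over a finite set. For every positive $\pi$, some member of this set satisfies $\sum_t\pi_tF_t\le C_0\sum_t\pi_t(D_t+R_t)$. By continuity, the same holds for every probability vector $\pi$.

The minimax theorem now gives a distribution on finitely many clocks under which
$$\mathbb EF_t\le C_0(D_t+R_t)\quad\text{for all }t.$$
Include this random clock in the seed. By (3) and (6),
$$H(c_t\mid U)\le C_0(D_t+R_t),\qquad\mathbb E\|f-g^{(t)}\|_t^2\le\frac{D_t+K_\varepsilon R_t}{1-\varepsilon}+\varepsilon C_0(D_t+R_t).$$
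Taking $\varepsilon=\delta/(C_0+2)$ proves the two inequalities. For the last assertion, apply them with $\delta/2$ and with $\lambda$ a large constant multiple of $N\delta^{-1}\log^2(1/\delta)$. ∎

### D.2 Proof of Theorem 2

**Reductions.** The memory may first round each sample to a finite grid. If the grid is fine enough, this changes all distances by at most $c\delta$. After adjusting $\delta$ by a constant factor, we may therefore assume that $\mathcal K$ is finite.

Let $\varepsilon=\delta/48$. We will show that for every distribution on $\mathcal K$ and every positive $\pi$, some $M$-bit memory has
$$\sum_t\pi_t\,\mathbb E\,\mathrm{loss}_t\le1+24\varepsilon=1+\delta/2.\tag{8}$$
This suffices. Consider the vectors of expected losses of $M$-bit memories, indexed by $f$ for (a) and by $t$ for (b). They form a bounded set, which is convex because the seed can choose among memories. By continuity and the minimax theorem, the closure of this set contains a vector with all entries at most $1+\delta/2$. So the set contains one with all entries at most $1+\delta$.

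**Parameters.** Set
$$\lambda=\frac{4K_\varepsilon N}{\varepsilon},\qquad\theta=\frac{\varepsilon}{16\,r_\varepsilon2^N\tau},\qquad q_0=\frac{\varepsilon\theta}8,\qquad\Lambda=\log\frac1{q_0}=O\big(N+\log(\tau/\varepsilon)\big).$$
Run the construction of Appendix C with the weights $\lambda w$ and the clock $\pi$. Let $G_t$ be a nearest codeword. In the rescaled weights its squared error is at most $\lambda$ surely, and $R_t\le N$.

Given $Z_a$, clip $X_a$ to $[x_-,x_+]$. Here $x_+$ is the largest $x$ with $\mathbb P(X_a\ge x\mid Z_a)\ge q_0$, and $x_-$ is the smallest $x$ with $\mathbb P(X_a\le x\mid Z_a)\ge q_0$. Then $\mathbb P(\tilde X_a\ne X_a\mid Z_a)\le2q_0$, and every nonzero tail probability $q(x)$ of $\tilde X_a$ is at least $q_0$. Hence the surprisal $\iota_a=-\log\mathbb P(Y_a\mid Z_a,U_a)$ satisfies
$$0\le\iota_a\le\Lambda,\qquad\mathbb E[\iota_a\mid Z_a]\le v_a\operatorname{Var}(\tilde X_a\mid Z_a).\tag{9}$$
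We call this the *ideal* memory. We bound its error and its surprisal, and then impose the size limit.

**Error.** Call a time $t$ *spoiled* if, for some atom $a$ that is $\varepsilon$-mature at $t$, the realized value of $G_t$ has conditional probability less than $\theta$ given $Z_a$.

Fix a chain and a codeword $y$, and stop at the first atom with $\mathbb P(G_t=y\mid Z_a)<\theta$. The contexts increase along the chain, so the probability that we stop and $G_t=y$ is at most $\theta$. Thus $t$ is spoiled with probability at most $2r_\varepsilon2^N\theta$. If $B$ is the random set of spoiled times, Lemma 5(i) gives
$$\mathbb E\,\pi(B^*)\le\varepsilon/\tau.\tag{10}$$

Let $a$ be $\varepsilon$-mature at $t$. Condition on $Z_a$ and on $G_t=y$, where $\mathbb P(G_t=y\mid Z_a)\ge\theta$, and mark this conditioning with a subscript $y$. Clipping occurs with probability at most $2q_0/\theta=\varepsilon/4$. So a median $m_y$ of $X_a$ lies in $[x_-,x_+]$, and $|X_a-\tilde X_a|\le|X_a-m_y|$. By Cauchy–Schwarz,
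$$(\mathbb E_yX_a-\mathbb E_y\tilde X_a)^2\le\tfrac\varepsilon2\operatorname{Var}_yX_a .$$
It follows that
$$\mathbb E_y(X_a-\hat X_a)^2\le(1+\varepsilon)\operatorname{Var}_yX_a+2(\mathbb E_y\tilde X_a-\hat X_a)^2 .$$
With (4), this gives $\mathbb E[\mathrm{err}_a\mathbf 1_{t\notin B}]\le(1+\varepsilon)d_a+2\varepsilon e_a+2L_\varepsilon I_a$. Summing with (6),
$$\mathbb E\Big[\mathbf 1_{t\notin B}\sum_{a\ \varepsilon\text{-mature at }t}\mathrm{err}_a\Big]\le(1+5\varepsilon)\lambda+4K_\varepsilon N=(1+6\varepsilon)\lambda.$$

Now suppose that $a$ is alive at some time outside $B^*$. Then $B$ occupies at most a quarter of its lifetime, so its unspoiled mature times have mass at least $\ell_a/4$. Its young times have at most $4\varepsilon$ times that mass. By (3), in the original weights,
$$\mathbb E\sum_{t\notin B^*}\pi_t\|f-g^{(t)}\|_t^2\le(1+4\varepsilon)(1+6\varepsilon).\tag{11}$$

**Surprisal.** The atoms that are $\frac12$-mature at $t$ form at most four chains. Let $a_1\prec a_2\prec\cdots$ be one of them, and let $\Sigma=\sum_j\iota_{a_j}$.

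Inequality (5) and the telescoping in Lemma 8 remain valid for $a_i,a_{i+1},\dots$ after conditioning on a value of $Z_{a_i}$. Under this conditioning, $G_t$ still has at most $2^N$ values and error at most $\lambda$. With (9), we get
$$\mathbb E\Big[\sum_{j\ge i}\iota_{a_j}\,\Big|\,Z_{a_i}\Big]\le2(\lambda+L_{1/2}N)\le4\lambda .$$
For $z\ge0$, stop when the partial sum first exceeds $z$. It is then at most $z+\Lambda$, and Markov's inequality applies to the remainder:
$$\mathbb P(\Sigma>z+\Lambda+8\lambda)\le\tfrac12\,\mathbb P(\Sigma>z).$$
Hence $\|\Sigma\|_k\le Ck(\lambda+\Lambda)$ for all $k\ge1$.

Apply Lemma 5(ii) with $z_a=\iota_a$, with $J_a$ the times at which $a$ is stored, and with $W_a$ the times at which it is $\frac12$-mature. For $k>1$, this gives
$$\Big\|\sum_{a\in\mathcal S_t}\iota_a\Big\|_{L^k(\mathbb P\otimes\pi)}\le Ck^2(\lambda+\Lambda).$$
Take $k=\log(\tau/\varepsilon)$, and let $M'$ be $e$ times the right side. Then $M'\le CN\varepsilon^{-1}\log^4(\tau/\varepsilon)$, and
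$$(\mathbb P\otimes\pi)\Big(\sum_{a\in\mathcal S_t}\iota_a>M'\Big)\le\varepsilon/\tau.\tag{12}$$

**Size limit.** List $\mathcal S_t$ by decreasing erasure time, breaking ties by processing order. Every atom comes after its context. Given $U$, the conditional laws of the answers therefore define a sequential distribution on strings indexed by $\mathcal S_t$. If a context has probability zero, we declare the answer to be $0$.

The *limited* memory performs the ideal update on its stored string. It then keeps the longest prefix of total surprisal at most $M'$, and sets all later entries to $0$.

Each $1$ has surprisal at least $\log2$, so a resulting string has at most $2M'$ ones. Cut the strings with exactly $j\ge1$ ones after their last $1$. They then form a prefix-free set whose members have probability at least $e^{-M'}$. So there are at most $(1+2M')e^{M'}\le2^M$ strings in all, and the memory stores the index of the current one.

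An overflow does no lasting harm. Suppose that the ideal run has $\sum_{a\in\mathcal S_t}\iota_a\le M'$ at some time $t$. For $t'\le t$, the set
$$\{a:s_a\le t',\ \gamma_a\ge\sigma_t\}$$
is an initial segment of the list $\mathcal S_{t'}$. It contains the contexts of its members, and it is contained in $\mathcal S_t$. By induction on $t'$, the limited memory computes the ideal answers on this set and never alters them. So the two memories agree at time $t$.

We charge the loss $\tau$ to the exceptional events in (10) and (12), and use (11) otherwise. The expected average loss is at most $(1+4\varepsilon)(1+6\varepsilon)+2\varepsilon\le1+24\varepsilon$, which is (8). ∎

## E Proofs of the Converses

### E.1 Optimal Overhead

The hard signals are noisy codewords. The next lemma belongs to the "bounded independence plus noise" method [16]. It combines the decomposition of Forbes and Kelley [11, Proposition 6.1] with (2). Lee [18] uses level-$k$ inequalities in a related way.

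**Lemma 9.** *Let $x\in\{\pm1\}^T$ have $2k$-wise independent uniform coordinates. Let $f_s=x_s\nu_s$, where the $\nu_s$ are independent signs of mean $\rho\in(0,\frac14]$, independent of $x$. Let $\varphi(f)\in[-1,1]$ be a function of the final state of a deterministic memory with at most $W$ states. Then*
$$|\mathbb E\varphi(f)-\hat\varphi(\emptyset)|\le T\,4^{-k}\,W^{16\rho^2}.$$

*Proof.* The Fourier terms with $0<|S|<k$ have mean zero. Group the terms with $|S|\ge k$ by the $k$th smallest element $i$ of $S$.

Write $\varphi=\sum_z\psi_z(f_{\le i})\,\varphi_z(f_{>i})$, where $\psi_z$ indicates that the state at time $i$ is $z$, and $|\varphi_z|\le1$. The $i$th group equals $\sum_zP_z(f_{\le i})\,\varphi_z(f_{>i})$, where
$$P_z=\sum_{|S|=k,\ i\in S}\hat\psi_z(S)\chi_S .$$
Given $x$, the two factors in each term are independent. So the conditional mean of the group is at most $\rho^k\sum_z|P_z(x)|$ in absolute value.

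Let $\alpha_z=\hat\psi_z(\emptyset)$ and $\zeta=16\rho^2$. By $2k$-wise independence and (2),
$$\rho^k\,\mathbb E|P_z(x)|\le\rho^k\Big(\sum_{|S|=k}\hat\psi_z(S)^2\Big)^{1/2}\le4^{-k}\alpha_z^{1/(1+\zeta)}.$$
Since $\sum_z\alpha_z=1$, Hölder's inequality gives $\sum_z\alpha_z^{1/(1+\zeta)}\le W^\zeta$. Sum over $i$. ∎

*Proof of Proposition 3.* Let $\delta\le1/256$, and set
$$\rho^2=16\delta,\qquad k=\lfloor c_1N/\log(1/\delta)\rfloor,\qquad T=\lceil6k/\rho^4\rceil .$$
For a small absolute constant $c_1$, we have $\sum_{j\le2k}\binom Tj\le(eT/2k)^{2k}<2^N$. So we can greedily choose $T$ columns in $\mathbb F_2^N$ such that any $2k$ are linearly independent. Write the row space of this matrix in signs, as $\mathcal C\subseteq\{\pm1\}^T$. Then $|\mathcal C|\le2^N$, and a uniform $x\in\mathcal C$ is $2k$-wise independent. The assumption on $N$ ensures $T^32^{-k}\le1$ and $2e^{-\rho^2T/8}\le\delta$.

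Take the constant weight $w=1/\big(T(1-\rho^2/4)\big)$ and the class
$$\mathcal K=\{f\in\{\pm1\}^T:\ \langle f,x\rangle\ge\rho T/2\text{ for some }x\in\mathcal C\}.$$
For such $f$ and $x$ we have $|f-\rho x/2|^2\le T(1-\rho^2/4)$. So $\frac\rho2\mathcal C$ is a valid codebook at every time.

Draw $f$ as in Lemma 9. By Hoeffding's inequality, $\mathbb P(f\notin\mathcal K)\le e^{-\rho^2T/8}$. A memory as in the proposition thus has expected loss at most $1+2\delta$ on this input. Fix a value of the seed for which this holds, and suppose that $M+1\le k/(16\rho^2)$.

Let $u$ be a unit vector, determined by the final state, of which $g^{(T)}$ is a multiple. Since $wT\le2$,
$$\min\{\|f-g^{(T)}\|_T^2,2\}\ge w\big(T-\langle f,u\rangle^2\big).$$
For uniform $f$ and a fixed unit vector $u$, we have $\mathbb E e^{\langle f,u\rangle^2/4}\le\sqrt2$. The memory can output at most $2^M$ vectors $u$. On uniform input it therefore has
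$$\mathbb E\langle f,u\rangle^2\le4\log(2^M\sqrt2)\le3M+2.$$
Each of the $T^2$ terms $f_sf_{s'}u_su_{s'}$ of $\langle f,u\rangle^2$ is computed by a memory with $2^{M+1}$ states. By Lemma 9, its mean changes by at most $T2^{-k}$ when we pass to the noisy codeword. On that input,
$$\mathbb E\langle f,u\rangle^2\le3M+3\le\rho^2T/32 .$$
The expected loss is then at least $(1-\rho^2/32)/(1-\rho^2/4)\ge1+3.5\,\delta$, a contradiction. Hence $M+1>k/(256\,\delta)$, which gives the claim. ∎

### E.2 Necessity of Fading

*Proof of Proposition 4.* The envelope $w_t^*(s)=\max_{t'\ge t}w_{t'}(s)$ is fading, and $w\le w^*\le\kappa w$. Theorem 1 for $w^*$, with $\lambda=1$ and $\delta=\frac12$, shows that $C\kappa$ is achievable.

Conversely, let $K\ge1$ be achievable, and let $s\le t<t'$ with $w_{t'}(s)>0$. Let one coordinate of $f_s$ equal $b\nu$, where $\nu$ is a fair sign and $b^2w_{t'}(s)=2K$. Let everything else be zero. Choose the offline codes $G_{t'}=f$ and $G_t=0$.

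At time $t'$ the error is at most $K\log2\le K$. So $\nu$ can be estimated from $(c_{t'},U)$ with mean squared error at most $\frac12$. The samples after time $t$ vanish, so $c_{t'}$ is a function of $(c_t,U)$. Hence $\mathbb E\big(\mathbb E[\nu\mid c_t,U]\big)^2\ge\frac12$, and Pinsker's inequality gives
$$H(c_t\mid U)\ge I(\nu;c_t\mid U)\ge\tfrac14 .$$
The guarantee at time $t$ now yields $\frac14\le Kb^2w_t(s)=2K^2\,w_t(s)/w_{t'}(s)$. Therefore $\kappa\le8K^2$. ∎
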